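# ON THE VALUE OF EXPERIMENTATION IN SOME PRICE ADJUSTMENT SCHEMES

Claude

*Autonomous unpublished manuscript*

*The paper determines, up to an additive constant, the optimal Bayesian cost of Aoki's multi-period pricing problem with a terminal stock target. Excess demand for $d$ commodities is an unknown smooth, strongly decreasing function, subject to known bounds and observed in standard Gaussian noise. For every prior on this class, the optimal regret and the regret of certainty equivalent pricing both equal twice the entropy of the suitably rounded clearing price and slope, with an error bounded independently of the horizon and the prior. Without a stock target, the same holds for one commodity and every prior. It holds for several commodities when the clearing price and slope have a bounded joint density, with an error that depends on this bound. Under the density condition, the optimal regret over $T$ periods is $d\log T+d^2\log\log T+O(1)$. For linear excess demand, the conclusions extend to Aoki's one-period and open-loop feedback policies.*

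## 1. INTRODUCTION

Suppose that a marketeer posts prices $p_t\in\mathbb R^d$ in periods $t=1,\dots,T$, and meets from his stock the excess demand
$$x_t=f(p_t)+\xi_t .$$
The function $f$ is unknown and is drawn from a prior $\pi$. The $\xi_t$ are independent $N(0,I_d)$ vectors, independent of $f$. (For noise variance $\sigma^2$, apply the results to $f/\sigma$ and multiply costs by $\sigma^2$.)

Fix $0<a<b$. We assume that $\pi$ is concentrated on the class $\mathscr F$ of differentiable functions such that, for all $p,q$,
$$(p-q)\cdot(f(p)-f(q))\le-a|p-q|^2,\quad \|\nabla f(p)\|\le b,\quad \|\nabla f(p)-\nabla f(q)\|\le b|p-q|, \tag{1.1}$$
and whose zero $\rho$ satisfies $|\rho|\le b$. The first condition is a strong law of demand. It makes $f$ a bijection, so the *clearing price* $\rho$ is unique. We call $A=\nabla f(\rho)$ the *slope*. The prior may be discrete, singular or infinite dimensional.

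For $f(p)=\beta-\alpha p$, Aoki [1] compared stochastic approximation with two one-period Bayesian policies and with a multi-period policy that steers the stock to a target. The last was derived by freezing future prices, so none of these policies takes into account what a price will teach. How much is lost by this omission is the central question of dual control [2], [3]. The exactly optimal policy has been studied mainly through its limiting beliefs [4] and by computation [5]; see [6] for a recent account.

In Section 2 we express the cost of an arbitrary policy through the information it reveals. In Section 3.1 we show that, for Aoki's criterion, the gain from optimal experimentation is bounded uniformly over horizons and over priors on $\mathscr F$. We also characterize all policies that come within a constant of the optimum. In Section 3.2 we obtain the expansion $d\log T+d^2\log\log T+O(1)$ for priors with a bounded density. Section 4 treats Aoki's other two Bayesian policies in the linear case.

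The closest earlier results are accurate to first order. Lai and Robbins [7] constructed adaptive stochastic approximation schemes whose cost is almost surely asymptotic to $\log T$, and Wei [8] treated several variables. Least squares certainty equivalence, truncated to an interval, can fail to converge [9]. For the least squares self-tuning regulator, Liu [10, Theorem 3.7] has an almost sure expansion which contains a $\log\log T$ term. Its remainder, $O(\sqrt{\log T\,\log\log\log T})$, is larger than that term, and it concerns one policy. For two-point priors in a revenue problem, where the optimal regret is itself bounded, see [11]. We know of no earlier additive bound that is uniform over priors, and of no earlier determination of the second term of the optimal cost.

## 2. Price Adjustment and Information

A policy chooses $p_t$ as a Borel function of the history $\mathscr H_t=(x_1,\dots,x_{t-1})$. Write $E_t=E(\cdot\,|\mathscr H_t)$. A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Unmarked sums run over $t=1,\dots,T$.

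The stock obeys $S_{t+1}=S_t-x_t$. The criterion of [1, Section 4], divided by its weight $\lambda$, is
$$J=\sum|x_t|^2+\lambda^{-1}|S_{T+1}-S^*|^2,\qquad 0<\lambda\le\infty .$$
The value $\lambda=\infty$ removes the stock target. Put
$$n_t=T+1-t+\lambda,\qquad m_t=(S_t-S^*)/n_t,\qquad y_t=x_t-m_t ,$$
with $1/n_t=0$ and $m_t=0$ when $\lambda=\infty$. Completing the square gives
$$|x_t|^2+\frac{|S_{t+1}-S^*|^2}{n_{t+1}}=\frac{|S_t-S^*|^2}{n_t}+\Big(1+\frac1{n_{t+1}}\Big)|y_t|^2 .$$
Hence $EJ$ is a constant, the same for all policies, plus the *regret*
$$R=\sum\Big(1+\frac1{n_{t+1}}\Big)E|f(p_t)-m_t|^2 . \tag{2.1}$$
A marketeer who knew $f$ could achieve $R=0$. Let $V$ be the infimum of $R$ over all policies.

We have $m_{t+1}=m_t-y_t/n_{t+1}$. We take $S_1=S^*$, so that
$$m_t=-\sum_{s<t}y_s/n_{s+1}. \tag{2.2}$$
Any other initial stock is reduced to this case by subtracting $m_1$ from $f$, $x_t$ and $m_t$. The assumptions then refer to $f-m_1$.

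The posterior mean curve $\bar f_t(p)=E_tf(p)$ satisfies (1.1), and $|\bar f_t(0)|\le b^2$. The *certainty equivalent price* $q_t$ is the unique solution of
$$\bar f_t(q_t)=m_t .$$
In Aoki's model it is $(\beta_t-m_t)/\alpha_t$, where $\alpha_t,\beta_t$ are posterior means. For an arbitrary policy define
$$g_t=\bar f_t(p_t),\qquad \mu_t=g_t-m_t,\qquad \varepsilon_t=x_t-g_t,\qquad D=\sum E|\mu_t|^2 .$$
Then $y_t=\mu_t+\varepsilon_t$ and $E_t\varepsilon_t=0$. Since
$$a|p_t-q_t|\le|\mu_t|\le b|p_t-q_t|, \tag{2.3}$$
$D$ measures the total departure of the policy from certainty equivalence.

We write $\mathrm{KL}$ for relative entropy, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, all with natural logarithms.

**Fact 1** (see [12])

(a) *If $X$ has law $P_\theta$ given a random element $\theta$, and marginal law $\bar P$, then for every law $Q$,*
$$E\,\mathrm{KL}(P_\theta\|Q)=I(\theta;X)+\mathrm{KL}(\bar P\|Q).$$

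(b) *For nonnegative or $P$-integrable $\varphi$, $E_P\varphi\le \mathrm{KL}(P\|Q)+\log E_Qe^{\varphi}$.*

(c) *The relative entropy of two laws of a sequence is the expected sum, under the first law, of the relative entropies of their successive conditional laws.*

Fix a policy and let $X=(x_1,\dots,x_T)$. Let $P_f$ be the law of $X$ given $f$, and $\bar P$ its marginal law. Let $Q$ be the law under which the $y_t$ are independent $N(0,I_d)$. Put
$$K=\mathrm{KL}(\bar P\|Q),\qquad R^\circ=\sum E|f(p_t)-m_t|^2\le R .$$

**Fact 2** (cf. Raginsky [13])

*Let $k_t$ be the relative entropy, with respect to $N(0,I_d)$, of the law of $\varepsilon_t$ given $\mathscr H_t$. Then*
$$R^\circ=2I(f;X)+2K,\qquad K=\tfrac12D+\sum Ek_t . \tag{2.4}$$

*Proof.* Given the past, $x_t$ is $N(f(p_t),I_d)$ under $P_f$ and $N(m_t,I_d)$ under $Q$. Thus $E\,\mathrm{KL}(P_f\|Q)=R^\circ/2$, and Fact 1(a) gives the first identity. A law $L$ with mean $\mu$ satisfies $\mathrm{KL}(L\|N(0,I_d))=|\mu|^2/2+\mathrm{KL}(L\|N(\mu,I_d))$. With Fact 1(c) this gives the second. ∎

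Raginsky used the comparison with pure noise, with $K$ discarded, to derive lower bounds in adaptive control. We keep $K$ and estimate both terms from both sides.

## 3. Relation with the Optimal Bayesian Pricing Policy

**3.1.** Let $T\ge3$. With integer parts taken coordinatewise, put
$$W_1=\lfloor\sqrt T\rho\rfloor,\qquad W_2=\lfloor\sqrt r\,A\rfloor,\qquad W=(W_1,W_2).$$
Let $h$ be the random variable equal to $-\log\pi(W_1=w)$ on $\{W_1=w\}$. The resolution $r$ is specified in each of three cases.

- **Case A.** $\lambda<\infty$; $d$ and $\pi$ are arbitrary; $r=\log T$.
- **Case B.** $\lambda=\infty$; $d=1$; $\pi$ is arbitrary; $r=1+h$.
- **Case C.** $\lambda=\infty$; $d$ is arbitrary; $(\rho,A)$ has a Lebesgue density bounded by $\kappa$; $r=\log T$.

The entropy $H(W)$ is computed from the prior alone. The letter $C$ denotes constants that depend only on $d,a,b,\lambda$, and on $\kappa$ in Case C. They do not depend on $T$, on the policy, or otherwise on $\pi$.

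**Proposition 1**

*In Cases A, B and C, every policy satisfies*
$$\tfrac12D-C\ \le\ R-2H(W)\ \le\ C(1+D). \tag{3.1}$$
*The upper bound holds for all $d$, $\lambda$ and $\pi$ with $r=\log T$. When $\lambda=\infty$, it also holds for all $d$ and $\pi$ with $r=1+h$.*

*Proof.* Jensen's inequality gives $D\le R$, so we may assume $D<\infty$. Appendix 1 shows that
$$R-R^\circ\le C(1+D),\qquad K\le C(1+D),\qquad I(f;X|W)\le C(1+D). \tag{3.2}$$
Since $I(f;X)\le H(W)+I(f;X|W)$, the upper bound follows from (2.4).

Appendix 2 shows that, in the three cases,
$$H(W|X)\le C+C\log(1+K). \tag{3.3}$$
Since $I(f;X)\ge H(W)-H(W|X)$, we obtain
$$R\ge2H(W)+2K-C-C\log(1+K)\ge2H(W)+K-C .$$
Finally, $K\ge D/2$ by (2.4). ∎

**Proposition 2**

*In Cases A, B and C, the regret $R^{\rm ce}$ of the certainty equivalent policy satisfies*
$$2H(W)-C\ \le\ V\ \le\ R^{\rm ce}\ \le\ 2H(W)+C .$$
*Every policy satisfies*
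$$C^{-1}\sum E|p_t-q_t|^2-C\ \le\ R-V\ \le\ C\sum E|p_t-q_t|^2+C,$$
*where $q_t$ is computed from that policy's own history.*

*Proof.* The certainty equivalent policy has $D=0$. Apply (3.1) and (2.3). ∎

In particular, an optimal policy departs from the certainty equivalent prices by a bounded total amount in mean square, however long the horizon.

*Remark.* In Cases B and C the certainty equivalent policy does not depend on $T$. If $R_T$ is a policy's regret over $T$ periods, its total regret discounted by $\theta\in(0,1)$ is $(1-\theta)\sum_{T\ge1}\theta^{T-1}R_T$. The terms $R_1^{\rm ce}$ and $R_2^{\rm ce}$ are bounded. Hence the gain from experimentation is also bounded uniformly in the discount factor.

**3.2.** We now evaluate the entropy for priors with a density.

**Proposition 3**

*If $(\rho,A)$ has a bounded Lebesgue density, then for each $\lambda\in(0,\infty]$,*
$$V=d\log T+d^2\log\log T+O(1). \tag{3.4}$$
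*For $\lambda=\infty$, the minimax regret over $\mathscr F$, with randomized policies allowed, has the same expansion.*

*Proof.* Take $r=\log T$ and put $N=T^{d/2}r^{d^2/2}$. Under any prior, $W$ takes at most $CN$ values. If the density is bounded by $\kappa$, each value has probability at most $\kappa/N$. Thus $H(W)=\log N+O(1)$, and (3.4) follows from Proposition 2.

For the minimax lower bound, take $f(p)=A(p-\rho)$ with $(\rho,A)$ uniform on a small ball about $(0,-\frac{a+b}2I_d)$. Randomization cannot lower a Bayes regret.

For the upper bound, consider policies confined to the ball $|p|\le b^2/a$. These include all certainty equivalent policies. For fixed $T$, their regrets are uniformly equicontinuous in $f$, in the supremum norm on that ball. Indeed, the losses are bounded and Lipschitz in $f$, and $P_f$ is Lipschitz in total variation by Pinsker's inequality. By the Arzelà–Ascoli theorem there is therefore a finite set $\mathscr F_0\subset\mathscr F$ on which the maximal regret of each such policy is within $1$ of its supremum over $\mathscr F$.

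For every prior on $\mathscr F_0$, the upper bound in Proposition 1 supplies such a policy with regret at most $2\log N+C$. By the separating hyperplane theorem in $\mathbb R^{\mathscr F_0}$, some finite mixture of these policies has regret at most $2\log N+C+1$ at every point of $\mathscr F_0$. ∎

The second term of (3.4) has a simple meaning. While locating $\rho$, prices must vary by a total squared amount of order $\log T$. This reveals each of the $d^2$ slope coefficients to accuracy $(\log T)^{-1/2}$, whether or not the marketeer wants to know them. By (2.4), all revealed information is paid for.

## 4. Open-Loop Feedback Policy and One-Period Policy

In this section $\pi$ is concentrated on the linear functions $f(p)=A(p-\rho)$ in $\mathscr F$. Under static price expectation, minimizing the remaining cost amounts to choosing
$$p_t=\arg\min_pE_t|f(p)-m_t|^2 . \tag{4.1}$$
For $d=1$ this is equation (6) of [1, Section 4]. For $\lambda=\infty$ it is the one-period policy of [1, Section 3.2].

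**Proposition 4**

*For linear excess demand, the policy (4.1) has $D\le C$. Hence, in Cases A, B and C, its regret is at most $V+C$.*

*Proof.* Put $A_t=E_tA$, $\nu_t=E_t|A_{t+1}-A_t|^2$ and $U_t=1+|m_t|^2$. Since $A_t$ is a bounded martingale,
$$E_s\sum_{t\ge s}\nu_t\le C. \tag{4.2}$$
Comparison with $p=0$ in (4.1) gives $E_t|y_t|^2\le CU_t$. Therefore
$$|\mu_t|^2+E_t|\varepsilon_t|^2\le CU_t,\qquad EU_{t+1}\le C\,EU_t . \tag{4.3}$$
The first order condition $E_t[A'(f(p_t)-m_t)]=0$ can be written as
$$A_t'\mu_t=-E_t[A'\varepsilon_t]=-E_t[(A_{t+1}-A_t)'\varepsilon_t].$$
As $\|A_t^{-1}\|\le1/a$, the Cauchy–Schwarz inequality gives $|\mu_t|^2\le C\nu_tU_t$. For $\lambda=\infty$ we have $U_t=1$, and (4.2) finishes the proof.

For $\lambda<\infty$, fix an integer $N\ge1$ and suppose that $T_0=T-N\ge1$. Let $U_t^*=\max_{s\le t}U_s$, $U_0^*=0$ and $B=EU^*_{T_0+1}$. By (4.3), $B$ is finite. Summing as in Garsia's lemma and using (4.2), we get
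$$\sum_{t\le T_0}E|\mu_t|^2\le C\,E\sum_{s\le T_0}(U_s^*-U_{s-1}^*)\sum_{t\ge s}\nu_t\le CB .$$
Also $\sum_{s\le T_0}n_{s+1}^{-2}\le2/N$. In (2.2), apply the Cauchy–Schwarz inequality to the $\mu_s$ and Doob's inequality to the $\varepsilon_s$. This gives $B\le1+CB/N$, with $C$ independent of $N$. Choose $N=\lceil2C\rceil$. Then $B\le2$, so the first $T_0$ periods contribute at most a constant to $D$. By (4.3), so do the last $N$. If $T\le N$, (4.3) alone suffices. ∎

## 5. Conclusions and Discussions

For Aoki's criterion and any prior on $\mathscr F$, certainty equivalent pricing is within a constant of the dynamic programming optimum. For linear excess demand, so is his open-loop feedback policy. The constants are not optimized, and the proofs use the match between Gaussian noise and quadratic cost.

The class $\mathscr F$ excludes a Gaussian prior on the slope. Some restriction on the sign of the slope is needed. If $\lambda=\infty$ and $f(p)=1\pm p$ with equal probabilities, then (4.1) sets $p_t=0$ forever and has regret $T$. A short test at $p=1$ gives regret $O(\log T)$. This is incomplete learning of the kind discussed in [11].

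One case is not settled: no stock target, $d\ge2$, and a prior without a bounded density. There the argument gives only
$$R^{\rm ce}\le V+d^2\log(1+V)+C .$$
Indeed, (B.2) below holds for every prior and yields $V\ge2H(W_1)-C$. With $r=1+h$, counting cells and Jensen's inequality give $2H(W_2|W_1)\le d^2\log(1+H(W_1))+C$, and the upper bound in (3.1) applies. We do not know whether the logarithmic term can be removed.

## Appendix 1. The Upper Bound

In both appendices the policy is arbitrary, subject to $D<\infty$.

Put $z_t=|p_t-\rho|$ and $\psi(z)=\min(z^2,z^4)$. For $u,v\ge0$ and $c\ge1$ we have $\psi(u+v)\le16\psi(u)+16\psi(v)$ and $\psi(cu)\le c^4\psi(u)$.

Since $|g_t|\ge a|p_t|-b^2$, we can fix $C_1\ge\max\{1/a,\ (a+b)\sqrt d/a\}$ such that
$$z_t\le\tfrac12C_1(1+|g_t|). \tag{A.1}$$
Let $\zeta_t=f(p_t)-g_t$, so that $\varepsilon_t=\zeta_t+\xi_t$. Then
$$|\zeta_t|\le bz_t+|g_t|\le C(1+|g_t|),\qquad E_t|\varepsilon_t|^2\le C(1+|g_t|^2). \tag{A.2}$$
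By induction on $t$, the variables $m_t,g_t,p_t,x_t$ are square integrable.

### Distance from the Clearing Price

Let $Y_t=(z_t-C_1|g_t|)_+$. By (A.1), $Y_t\le C_1$, and $Y_t=0$ when $|g_t|\ge1$.

The idea of bounding cumulative errors by the entropy of a rounded parameter comes from [14], [15]. We apply it at all scales at once, which makes the fourth powers summable.

**Lemma 1**
$$E\Big[\sum Y_t^2\,\Big|\,W_1\Big]\le C(1+h),\qquad \sum EY_t^4\le C .$$

*Proof.* Fix $\delta\in(0,1]$ and an event $\Gamma=\{\lfloor\rho/\delta\rfloor=w\}$ of positive prior probability. Put $c=\delta w$, so that $|\rho-c|\le\sqrt d\,\delta$ on $\Gamma$. Let $P^\Gamma$ be the law of $X$ given $\Gamma$. Since $\bar P\ge\pi(\Gamma)P^\Gamma$,
$$\mathrm{KL}(P^\Gamma\|\bar P)\le-\log\pi(\Gamma).$$

Let $g_t^\Gamma$ be the mean of $x_t$ given $\mathscr H_t$ under $P^\Gamma$. On $\{|g_t|<1\}$, (A.2) and Hoeffding's lemma give $E_te^{v\cdot\varepsilon_t}\le e^{C|v|^2}$ for all $v$. Apply Fact 1(b) and optimize over $v$. On that event, the $t$-th conditional relative entropy of $P^\Gamma$ with respect to $\bar P$ is then at least $|g_t^\Gamma-g_t|^2/C$.

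Let $u$ be a unit vector with $u\cdot(c-p_t)=|c-p_t|$. By (1.1), every $f$ in $\Gamma$ satisfies
$$u\cdot f(p_t)\ge a|c-p_t|-b\sqrt d\,\delta .$$
The same bound holds for $u\cdot g_t^\Gamma$. Hence, on $\Gamma$,
$$|g_t^\Gamma-g_t|\ge az_t-(a+b)\sqrt d\,\delta-|g_t|\ge a(z_t-C_1|g_t|-C_1\delta).$$
Fact 1(c) now gives
$$E\Big[\sum(Y_t-C_1\delta)_+^2\,\Big|\,\Gamma\Big]\le-C\log\pi(\Gamma). \tag{A.3}$$
The first assertion follows with $\delta=T^{-1/2}$.

There are at most $(C/\delta)^d$ events $\Gamma$. Averaging (A.3) over them gives $\sum E(Y_t-C_1\delta)_+^2\le C\log(2/\delta)$. Since $Y_t\le C_1$,
$$Y_t^4=12C_1^2\int_0^1(Y_t-C_1\delta)_+^2\,\delta\,d\delta .$$
The second assertion follows because $\int_0^1\delta\log(2/\delta)\,d\delta<\infty$. ∎

### The Stock Adjustment Term

**Lemma 2**

*For $t\le T$ we have $E|m_t|^2\le C(1+D)/n_t$. Moreover,*
$$\sum\frac{E|g_t|^2}{n_{t+1}}\le C(1+D),\qquad \sum E\psi(|g_t|)\le C(1+D). \tag{A.4}$$

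*Proof.* For $\lambda=\infty$ this is immediate, because $g_t=\mu_t$. Let $\lambda<\infty$. For $t\le T$,
$$\gamma_t:=\sum_{s<t}n_{s+1}^{-2}\le2/n_t . \tag{A.5}$$
In (2.2), use the Cauchy–Schwarz inequality for the $\mu_s$, and orthogonality and (A.2) for the $\varepsilon_s$. This gives
$$E|m_t|^2\le\frac{C(1+D)}{n_t}+C\sum_{s<t}\frac{E|m_s|^2}{n_{s+1}^2}.$$
The discrete Gronwall inequality yields $E|m_t|^2\le C(1+D)$. Substituting this on the right proves the first assertion. The first bound in (A.4) follows from $g_t=m_t+\mu_t$.

For the second bound, write $-m_t=m_t^{(1)}+m_t^{(2)}+m_t^{(3)}$, where the three terms are the sums over $s<t$ of
$$\frac{\mu_s}{n_{s+1}},\qquad\frac{\varepsilon_s1\{|g_s|<1\}}{n_{s+1}},\qquad\frac{\varepsilon_s1\{|g_s|\ge1\}}{n_{s+1}} .$$

For the first term we use Hardy's inequality in the form $\sum_k(\sum_{j\ge k}c_j/j)^2\le4\sum_jc_j^2$. With $j=T+1-s\ge2$ we have $n_{s+1}\ge j/2$, so $\sum E|m_t^{(1)}|^2\le16D$.

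The numerators in the second term are martingale differences with bounded fourth moments. Burkholder's inequality gives $E|m_t^{(2)}|^4\le C\gamma_t^2$, and $\sum\gamma_t^2\le C$.

For the third term, orthogonality and (A.2) give
$$\sum E|m_t^{(3)}|^2\le C\sum_s\frac{(T-s)E|g_s|^2}{n_{s+1}^2}\le C\sum_s\frac{E|g_s|^2}{n_{s+1}}\le C(1+D).$$

It remains to note that $\psi(|g_t|)\le C(|\mu_t|^2+|m_t^{(1)}|^2+|m_t^{(2)}|^4+|m_t^{(3)}|^2)$. ∎

### Linearization

Put $\rho^\circ=W_1/\sqrt T$ and $v_t=p_t-\rho^\circ$. Define $\omega_t$, $\Omega$ and $G$ by
$$x_t=Av_t+\omega_t+\xi_t,\qquad \Omega=\sum|\omega_t|^2,\qquad G=\sum v_tv_t' . \tag{A.6}$$

**Lemma 3**

*Let $r=\log T$, or let $\lambda=\infty$ and $r=1+h$. Then*
$$\sum E\psi(z_t)+E\Omega+E[\operatorname{tr}G/r]\le C(1+D).$$

*Proof.* Since $z_t\le Y_t+C_1|g_t|$, Lemmas 1 and 2 bound the first term.

By (1.1), $|f(p_t)-A(p_t-\rho)|\le\min(2bz_t,\ bz_t^2/2)$. Hence $|\omega_t|^2\le C\psi(z_t)+C/T$, which bounds the second term.

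For the third term,
$$\operatorname{tr}G\le C\Big(1+\sum Y_t^2+\sum|g_t|^2\Big).$$
If $r=\log T$, use Lemma 1 with $Eh=H(W_1)\le C\log T$, and the bound $\sum E|g_t|^2\le C(1+D)\log T$ from Lemma 2. If $\lambda=\infty$ and $r=1+h$, use the conditional bound in Lemma 1 and $\sum E|g_t|^2=D$. ∎

### Proof of (3.2)

First, $|f(p_t)-m_t|\le C(Y_t+|g_t|+|\mu_t|)$. By the Cauchy–Schwarz inequality, Lemma 1 and (A.4),
$$R-R^\circ\le C\Big(\sum EY_t^4\Big)^{1/2}\Big(\sum n_{t+1}^{-2}\Big)^{1/2}+C(1+D)\le C(1+D).$$

Second, we bound $k_t$. On $\{|g_t|\ge1\}$, convexity of relative entropy and (A.2) give
$$k_t\le\tfrac12E_t|\zeta_t|^2\le C\psi(|g_t|).$$
On $\{|g_t|<1\}$, the vector $\zeta_t$ is bounded and conditionally centered. Let $\tilde\zeta_t$ be a conditionally independent copy. Relative entropy is at most the $\chi^2$ divergence, which for this Gaussian mixture equals $E_te^{\zeta_t\cdot\tilde\zeta_t}-1$. The linear term has mean zero, so
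$$k_t\le CE_t(\zeta_t\cdot\tilde\zeta_t)^2\le CE_t|\zeta_t|^4\le CE_t\psi(z_t)+C\psi(|g_t|).$$
By (2.4) and Lemmas 2 and 3, $K\le C(1+D)$.

Third, let $A^\circ=W_2/\sqrt r$ and $f^\circ(p)=A^\circ(p-\rho^\circ)$. This function is determined by $W$, and $|A-A^\circ|^2\le d^2/r$. Fact 1(a), applied conditionally on $W$, gives
$$I(f;X|W)\le E\,\mathrm{KL}(P_f\|P_{f^\circ})=\tfrac12\sum E|\omega_t+(A-A^\circ)v_t|^2\le E\Omega+d^2E[\operatorname{tr}G/r].$$
Lemma 3 completes the proof. ∎

## Appendix 2. The Lower Bound

We show that a policy with small $K$ cannot avoid revealing $W$.

### Estimate of the Clearing Price

**Lemma 4**

*For all $d$, $\lambda$ and $\pi$, the average price $\bar p=T^{-1}\sum p_t$ satisfies $E|\sqrt T\bar p-W_1|\le C(1+D)$.*

*Proof.* We have $\sum x_t=\sum c_ty_t$ with constants $c_t\in[0,1]$. Indeed, $c_t=1$ if $\lambda=\infty$. Otherwise $\sum x_t=-\lambda m_{T+1}$, so $c_t=\lambda/n_{t+1}$. By (A.2) and Lemma 2,
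$$E\Big|\sum x_t\Big|^2\le2TD+2\sum E|\varepsilon_t|^2\le CT(1+D).$$
Summing (A.6) and using $\|A^{-1}\|\le1/a$, we obtain
$$a|\sqrt T\bar p-W_1|\le T^{-1/2}\Big|\sum x_t\Big|+T^{-1/2}\Big|\sum\xi_t\Big|+\Omega^{1/2}.$$
Take expectations and use Lemma 3. ∎

### Estimate of the Slope

**Lemma 5**

*Let $\tilde P$ be the joint law of $(f,X)$ under the same prior, policy and noise, but with the conditional mean $f(p_t)$ replaced by $f(p_t)-\Delta_t$, where $\Delta_t$ is a function of $f$ and $\mathscr H_t$. If $\sum|\Delta_t|^2\le s$ on an event $\Gamma$, then the actual law $P$ satisfies $P(\Gamma)^2\le e^s\tilde P(\Gamma)$.*

*Proof.* Let $\tilde\xi_t$ be the noise under $\tilde P$. Then
$$\Lambda=\frac{dP}{d\tilde P}=\exp\sum\big(\Delta_t\cdot\tilde\xi_t-\tfrac12|\Delta_t|^2\big).$$
The variable $\Lambda^2\exp(-\sum|\Delta_t|^2)$ is the likelihood ratio for the shifts $2\Delta_t$, so it has $\tilde P$-mean one. Thus $\tilde E[\Lambda^2;\Gamma]\le e^s$. Apply the Cauchy–Schwarz inequality to $P(\Gamma)=\tilde E[\Lambda;\Gamma]$. ∎

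**Lemma 6**

*In Cases A, B and C there is a function $\hat A$ of $(X,W_1)$ such that $E[\sqrt r\,|\hat A-A|]\le C(1+K)$.*

We use $D\le2K$ throughout the proof.

*Proof in Case A.* We regress prices on the stock adjustment term. With $\gamma_t$ as in (A.5), put
$$\tau=\sum\gamma_t=\sum_{j=1}^{T-1}\frac j{(j+\lambda)^2},$$
so that $r/C\le\tau\le Cr$. Let
$$Z=\sum x_tm_t'-\tau I_d=\sum(m_tm_t'-\gamma_tI_d)+\sum y_tm_t' .$$
Under $Q$, the $m_t$ are centered and jointly Gaussian, with $E_Qm_sm_t'=\gamma_{\min(s,t)}I_d$. Each entry of $Z$ is therefore a centered polynomial of degree two in independent Gaussian variables. Its variance is at most
$$C\sum_{s,t}\gamma_{\min(s,t)}^2+C\tau\le C\sum_s\frac{T+1-s}{n_s^2}+C\tau\le Cr .$$
For $q\ge2$, the $L^q$ norm of such a polynomial is at most $q-1$ times its $L^2$ norm [16]. Hence $E_Q\exp(|Z|/(C\sqrt r))\le2$ for a suitable $C$. Fact 1(b) gives
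$$E|Z|\le C(1+K)\sqrt r .$$

The matrix $M=\sum v_tm_t'$ is a function of $(X,W_1)$. By (A.6),
$$AM-\tau I_d=Z-\sum\xi_tm_t'-\sum\omega_tm_t' .$$
Lemma 2 gives $\sum E|m_t|^2\le C(1+D)r$. Moreover,
$$E\Big|\sum\xi_tm_t'\Big|^2=d\sum E|m_t|^2,\qquad E\Big|\sum\omega_tm_t'\Big|\le\Big(E\Omega\sum E|m_t|^2\Big)^{1/2}.$$
It follows that $E|M/\tau-A^{-1}|\le C(1+K)/\sqrt r$.

The matrices $B$ with $\|B\|\le b$ and $u\cdot Bu\le-a|u|^2$ for all $u$ form a compact set containing $A$. Choose $\hat A$ measurably in this set, with inverse nearest to $M/\tau$. Then
$$|\hat A-A|\le b^2|\hat A^{-1}-A^{-1}|\le2b^2|M/\tau-A^{-1}| ,$$
which proves the assertion.

*Proof in Cases B and C.* Let $\eta\in(0,1]$ be a constant chosen below. Let $\Gamma_0$ be the event that the least eigenvalue of $G$ is smaller than $\eta r$. Put $\hat A=0$ on $\Gamma_0$, and $\hat A=(\sum x_tv_t')G^{-1}$ elsewhere. Outside $\Gamma_0$, (A.6) gives
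$$\eta\sqrt r\,|\hat A-A|\le r^{-1/2}\Big|\sum\xi_tv_t'\Big|+(\Omega\operatorname{tr}G/r)^{1/2}.$$
Since $r$ and $\rho^\circ$ are functions of $f$,
$$E\Big[r^{-1}\Big|\sum\xi_tv_t'\Big|^2\Big]=d\,E[\operatorname{tr}G/r].$$
By Lemma 3 and the boundedness of $A$, it remains to prove
$$E[\sqrt r\,;\Gamma_0]\le C(1+D). \tag{B.1}$$

In Case B take $\eta=\min\{1,1/(4b^2)\}$. For $k\ge1$ let $\Gamma_k=\Gamma_0\cap\{k\le r<k+1\}$. Apply Lemma 5 with $\Delta_t=f(p_t)$, so that $X$ is independent of $f$ under $\tilde P$. On $\Gamma_k$,
$$\sum\Delta_t^2\le2b^2(G+1)\le k/2+C,\qquad |\sqrt T\bar p-W_1|^2\le G<k+1 .$$
For given $X$, at most $2\sqrt{k+1}+1$ values of $W_1$ are therefore compatible with $\Gamma_k$. Each has prior probability $e^{-h}\le e^{1-k}$. Hence
$$P(\Gamma_k)^2\le C\sqrt k\,e^{-k/2}.$$
So $\sum_k\sqrt{k+1}\,P(\Gamma_k)\le C$, which proves (B.1).

In Case C fix a unit vector $u$, and let
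$$\Gamma_u=\{u'Gu\le4\eta r,\ \Omega\le\eta r\}.$$
Apply Lemma 5 with the conditional mean $A(I_d-uu')(p_t-\rho)$ under $\tilde P$. Then
$$\Delta_t=\omega_t+(u\cdot v_t)Au+A(I_d-uu')(\rho-\rho^\circ).$$
On $\Gamma_u$ we thus have $\sum|\Delta_t|^2\le C_2(\eta r+1)$, with $C_2$ independent of $\eta$ and $u$. Since $T(u\cdot(\bar p-\rho^\circ))^2\le u'Gu$, we also have $|u\cdot(\bar p-\rho)|\le C\sqrt{r/T}$ there.

Under $\tilde P$, the law of $X$ given $f$ depends only on $A$ and $(I_d-uu')\rho$, which range over a bounded set. Bound the density of $(\rho,A)$ by $\kappa$ and integrate first over $u\cdot\rho$. This gives $\tilde P(\Gamma_u)\le C\sqrt{r/T}$. With $\eta=\min\{1,1/(4C_2)\}$ and $r=\log T$, Lemma 5 yields
$$P(\Gamma_u)\le Cr^{1/4}T^{-1/8}.$$

Take a $\sqrt{\eta/r}$-net of the unit sphere with at most $Cr^{d/2}$ points. Suppose that $\Gamma_0$ occurs and $\operatorname{tr}G\le r^2$. A net point $u$ nearest to a least unit eigenvector of $G$ then satisfies
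$$|G^{1/2}u|\le\sqrt{\eta r}+r\sqrt{\eta/r}=2\sqrt{\eta r}.$$
By Markov's inequality and Lemma 3,
$$P(\Gamma_0)\le P(\Omega>\eta r)+P(\operatorname{tr}G>r^2)+Cr^{d/2+1/4}T^{-1/8}\le C(1+D)/r .$$
This proves (B.1). ∎

### Proof of (3.3)

A random vector in $\mathbb Z^k$ with mean norm at most $s$ has entropy at most $k\log(1+s)+C_k$. This follows from the nonnegativity of its relative entropy with respect to the law proportional to $e^{-|n|/(1+s)}$.

Apply this to $W_1-\lfloor\sqrt T\bar p\rfloor$. By Lemma 4, for all $d$, $\lambda$ and $\pi$,
$$H(W_1|X)\le C+d\log(1+K). \tag{B.2}$$
Apply it next to $W_2-\lfloor\sqrt r\hat A\rfloor$, noting that $\sqrt r\hat A$ is a function of $(X,W_1)$. By Lemma 6, in Cases A, B and C,
$$H(W_2|X,W_1)\le C+d^2\log(1+K).$$
Adding the two inequalities gives (3.3). ∎
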